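# Stability of antisymmetric and positive semi-definite n-person games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two conditions on the Nikaido–Isoda function of an $n$-person game, antisymmetry and positive semi-definiteness, are assumed to hold only up to a unit additive error. The largest distance from such a game to the pairwise zero-sum games is estimated, the distance being the change of incentives summed over the players. Under antisymmetry, with at most $m\ge2$ strategies per player, it equals $\min\{m,n\}$ up to powers of $\ln n$. Its order is exactly $n$ for $m\ge n^2$, and lies between $\ln n$ and $\ln^2n$ for fixed $m$. Under positive semi-definiteness its order is exactly $n\ln n$ for every $m\ge2$, infinite strategy sets included.

**Keywords:** Normalized function, positive semi-definiteness, zero-sum polymatrix game, Hyers–Ulam stability.

## 1 Introduction

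Let $\Omega=X_1\times\dots\times X_n$, $n\ge2$, be the set of strategy profiles of a game in which player $i$ minimizes a function $f_i:\Omega\to R$. Consider the normalized function, Nikaido and Isoda 1955, and its shift

$$\Phi(v,w)=\sum_i f_i(w_i,v_{-i}),\qquad \Psi(v,w)=\Phi(v,w)-\Phi(v,v),\tag{1}$$

and put

$$D(v,w)=\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)=-\Psi(v,w)-\Psi(w,v).\tag{2}$$

We call the game *antisymmetric* if $D\equiv0$. Following Antipin 1995, 2003, we call it *positive semi-definite* if $D\ge0$. Both conditions hold for the *pairwise zero-sum* games

$$g_i(x)=\varphi_i(x_i)+\sum_{j\ne i}a_{ij}(x_i,x_j),\qquad a_{ij}(x_i,x_j)=-a_{ji}(x_j,x_i).\tag{3}$$

Antipin 2003 proves convergence of the extragradient method for convex positive semi-definite two-person games, and regards them as a large extension of the zero-sum games. Taken literally, however, the two conditions coincide. For $n=2$ the function $D$ is the mixed difference of $f_1+f_2$, so it changes sign when $v_2$ and $w_2$ are exchanged. For any $n$ both conditions describe the games (3), up to terms independent of a player's own strategy. This elementary fact is the zero-error case of the results below.

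We ask whether the two classes remain alike when the conditions hold only approximately. Put

$$\varepsilon=\sup(-D),\qquad \delta=\sup|D|,\qquad \rho=\inf_g\,\sup_{x\in\Omega}\,\sum_i\operatorname*{osc}_{z\in X_i}(f_i-g_i)(z,x_{-i}),\tag{4}$$

where $\operatorname{osc}=\sup-\inf$ and $g$ runs over all games (3), with no continuity or convexity required. Since $|\Psi_f-\Psi_g|$ does not exceed the inner supremum, $0\le\varepsilon\le\delta\le2\rho$. Let $A(n,m)$ and $A^+(n,m)$ be the least constants such that

$$\rho\le A(n,m)\,\delta,\qquad \rho\le A^+(n,m)\,\varepsilon$$

for all $n$-person games with at most $m$ strategies per player, $2\le m\le\infty$.

The exact classes are well studied. Moulin and Vial 1978 described the strategically zero-sum bimatrix games. Cai, Candogan, Daskalakis and Papadimitriou 2016 developed the theory of zero-sum polymatrix games. The inequality $D\ge0$ serves as a monotonicity condition in Perolat et al. 2020 and Hynd 2022. MacQueen and Wright 2023 derive guarantees for learning from a bound on the distance to the constant-sum polymatrix games, and compute that distance by linear programming. We know of no earlier estimate of such a distance in terms of $\varepsilon$ or $\delta$.

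The closest stability result is the theorem of Kalton and Roberts 1983: a nearly additive set function is near an additive one, with a constant independent of the ground set. The constant was improved by Feige, Feldman and Talgam-Cohen 2017 and by Ho and Kania 2026. Estimating $A(n,m)$ is a bilinear analog of that problem. The unboundedness of $A(n,2)$ corresponds to the existence of a nontrivial twisted sum of $\ell_1$ and $c_0$, Cabello Sánchez and Castillo 2004.

In the present paper it is proved that, with $k=\min\{m,n\}$,

$$C^{-1}\max\{\ln n,\ k/\ln^2k\}\le A(n,m)\le C\min\{n,\ m\ln^2n\},\tag{5}$$

$$C^{-1}n\ln n\le A^+(n,m)\le Cn\ln n,\tag{6}$$

and that $A(n,m)\ge n/C$ for $m\ge n^2$. Here and below $C$ denotes positive absolute constants. The best constant in the estimate of $\delta$ by $\varepsilon$ is found exactly. Thus positive semi-definiteness does give a large extension once errors are allowed. With two strategies per player, an error in antisymmetry is amplified at most $C\ln^2n$ times, while an error in positive semi-definiteness can be amplified by a factor of order $n\ln n$. The logarithmic gap in (5) is not closed here.

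## 2 Discussion of the problem

The number $\varepsilon$ has a direct computational meaning. Let the $X_i$ be convex compact sets, let $f_i$ be convex and differentiable in $x_i$, and let $\nabla_2\Phi(v,v)$ have Lipschitz constant at most $1/\alpha$. Even without monotonicity, the prediction points $\bar v^j$ of the extragradient method with step $\alpha$ satisfy, Nemirovski 2004,

$$\sum_{j<N}\langle\nabla_2\Phi(\bar v^j,\bar v^j),\bar v^j-w\rangle\le(\operatorname{diam}\Omega)^2/(2\alpha)\qquad\forall w\in\Omega.$$

By (2) and convexity, their average $\hat v$ satisfies $\Psi(w,\hat v)\le\varepsilon+O(1/N)$. Taking $w=(z,\hat v_{-i})$, we see that no player gains more than $\varepsilon+O(1/N)$ by deviating from $\hat v$.

We return to arbitrary sets $X_i$ and fix $o\in\Omega$. It is enough to prove the upper estimates for finite sets. Indeed, changing each $g_i$ by a term independent of $x_i$, we may assume that $\varphi_i$ and $a_{ij}$ vanish whenever an argument equals the corresponding component of $o$. Then $\varphi_i(x_i)$ and $\varphi_i(x_i)+a_{ij}(x_i,x_j)$ are increments of $g_i$ in its own variable. A bound on the distance from $f$ confines each of them to a fixed segment. By Tikhonov's theorem, a bound valid on all finite subproducts containing $o$ is therefore valid on $\Omega$.

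From now on the $X_i$ are finite. Let $P$ be the product of the simplices of mixed strategies, so that $\Omega$ is its set of vertices. Extend the $f_i$ multilinearly and put $F_i(p)=(f_i(z,p_{-i}))_{z\in X_i}$. Then

$$\Psi(p,q)=\langle F(p),q-p\rangle,\qquad D(p,q)=\langle F(p)-F(q),p-q\rangle.$$

The block $F_i$ is affine in each $p_j$ and does not depend on $p_i$. Hence, if $u\in P$ and the pairs of random vectors $(u_i,u_i')$, $i=1,\dots,n$, are independent, then

$$\mathsf E\langle F(u),u'\rangle=\langle F(\mathsf Eu),\mathsf Eu'\rangle.\tag{7}$$

In particular, $D(p,q)$ is the mean of $D$ over pure profiles sampled from $p$ and $q$. So $-\varepsilon\le D\le\delta$ on $P\times P$. From (2) we also get

$$\langle F(p),w-w'\rangle=[\Psi(w',p)-\Psi(w,p)]+D(p,w')-D(p,w)\qquad\forall p,w,w'\in P.\tag{8}$$

The bracket is affine in $p$, so the left-hand side is within $2\delta$ of an affine function of $p$.

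Introduce the seminorm $\|y\|=\max_{w,w'\in P}\langle y,w-w'\rangle=\sum_i\operatorname{osc}y_i$ and the number

$$\kappa=\min_L\max_{v,v'\in\Omega}\|F(v)-F(v')-L(v-v')\|,\tag{9}$$

where $L=(L_{ij})$ runs over linear operators. We show that

$$\rho\le15\kappa+2\delta.\tag{10}$$

Let $L$ be optimal and $v,w,w'\in\Omega$. Take independent random signs $s_i$, and put $u_i=v_i$ if $s_i=1$ and $u_i=o_i$ otherwise. Since $F_i(u)$ does not depend on $s_i$,

$$\frac12\sum_i\langle L_{ii}(v_i-o_i),w_i-w_i'\rangle=\mathsf E\sum_is_i\langle(F(o)+L(u-o)-F(u))_i,w_i-w_i'\rangle\le\kappa.$$

Delete the diagonal blocks of $L$ and split the remainder into symmetric and skew-symmetric parts $S$ and $K$. Then $\|F(p)-F(o)-(S+K)(p-o)\|\le3\kappa$ on $\Omega$ and, by averaging, on $P$. Therefore $|\langle S(p-q),p-q\rangle|\le\delta+6\kappa$ for $p,q\in P$.

The vectors $\frac12(v-o)\pm\frac12(w-w')$ are differences of points of $P$, so polarization gives $\|S(v-o)\|\le2\delta+12\kappa$. Finally, $F(o)+K(p-o)$ is the operator of a game (3) with $a_{ij}(x_i,x_j)=\langle K_{ij}x_j,x_i\rangle$. This proves (10).

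By linear programming duality applied to (9), there is a random quadruple $(v,v',w,w')$ of pure profiles such that $e=v-v'$ and $d=w-w'$ satisfy

$$\mathsf E\,de^\top=0,\qquad \mathsf Ee=\mathsf Ed=0\tag{11}$$

and $\mathsf E\langle F(v)-F(v'),d\rangle=\kappa$. The zero means are obtained by exchanging the primed and unprimed profiles with probability $1/2$. We call such a quadruple *extremal*.

We shall twice use a standard bound. If each of $Z_1,\dots,Z_N$ is a sum of independent terms from $[0,1]$ and has mean at most $\nu$, then

$$\mathsf E\exp(\max_jZ_j)\le N\exp(2\nu),\qquad \mathsf E\max_jZ_j\le\ln N+2\nu.\tag{12}$$

It follows from $\exp t\le1+2t$ on $[0,1]$ and Jensen's inequality.

## 3 Almost antisymmetric games

By (11) the vectors $e$ and $d$ are uncorrelated. If they were Gaussian they would be independent, so we pass to Gaussian vectors. The dyadic summation of errors used for this is of the kind introduced by Enflo, Lindenstrauss and Pisier 1975.

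Let $|X_i|\le m$ and $\ell=\ln(2nm)$, and fix an extremal quadruple. Let $\pi$ be the midpoint of the uniform profile and $\frac14\mathsf E(v+v'+w+w')$. For each of the at most $nm$ scalar coordinates $j$,

$$\pi_j\ge1/(2m),\qquad e_j^2+d_j^2\le2,\qquad \mathsf E(e_j^2+d_j^2)\le8\pi_j.$$

On the space $T$ spanned by $P-P$ put $|x|=\max_j|x_j|/\pi_j$. Then $\pi+x\in P$ for $|x|\le1$. Define

$$G(x)=\frac{|x|}2\Big(F\big(\pi+x/|x|\big)-F\big(\pi-x/|x|\big)\Big),\qquad G(0)=0.$$

Apply (8) to the points $\pi\pm y/|y|$. It shows that $\langle F(\cdot),y\rangle$ is within $\delta|y|$ of an affine function on $P$. The linear part $l_y$ of this function satisfies

$$|\langle G(x),y\rangle-l_y(x)|\le\delta|x||y|,\qquad |\langle F(v)-F(v'),y\rangle-l_y(v-v')|\le2\delta|y|.\tag{13}$$

For a centered Gaussian vector $(x,y)\in T\times T$ with covariance $\Sigma$ put

$$H(\Sigma)=\mathsf E\langle G(x),y\rangle,\qquad \sigma(\Sigma)=\max_j\mathsf E(x_j^2+y_j^2)/\pi_j^2.$$

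Both functions are positively homogeneous of degree one, and $\sigma$ is monotone and subadditive. Since $\mathsf E\exp(x_j^2/(4\sigma\pi_j^2))\le\sqrt2$, Jensen's inequality gives

$$\mathsf E|x|^2\le4\ell\sigma(\Sigma),\qquad \mathsf E|y|^2\le4\ell\sigma(\Sigma).\tag{14}$$

Let $(x,y)$ be the sum of independent Gaussian vectors $(x^1,y^1)$ and $(x^2,y^2)$ with covariances $\Sigma_1$ and $\Sigma_2$. By (13),

$$|\langle G(x)-G(x^1)-G(x^2),y\rangle|\le\delta(|x|+|x^1|+|x^2|)|y|.$$

Taking expectations and using (14), we obtain

$$|H(\Sigma_1+\Sigma_2)-H(\Sigma_1)-H(\Sigma_2)|\le12\delta\ell\,\sigma(\Sigma_1+\Sigma_2).\tag{15}$$

**Theorem 1** *For all $n\ge2$ and $2\le m\le\infty$ we have $A(n,m)\le C\min\{n,\ m\ln^2n\}$.*

Proof. Put $v^{[i]}=(v_i,o_{-i})$, so that $\sum_iv^{[i]}=v+(n-1)o$. By (8),

$$\Big\|F(v)+(n-1)F(o)-\sum_iF(v^{[i]})\Big\|\le4n\delta.$$

The last sum is a linear function of $v$. Hence $\kappa\le8n\delta$, and (10) gives the first estimate.

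For the second we may assume $m\le n$. Take $N=\lceil m\ell\rceil$ independent copies of the quadruple and independent standard Gaussian variables $\zeta_a$. Let $\Sigma$ be the covariance of

$$(x,y)=N^{-1/2}\sum_{a=1}^N\zeta_a(e^a,d^a)$$

conditional on the copies. The variable $(e_j^2+d_j^2)/(4m\pi_j)$ lies in $[0,1]$ and has mean at most $2/m$. So (12) yields

$$\mathsf E\sigma(\Sigma)\le\frac{8m^2}N\Big(\ell+\frac{4N}m\Big)\le40m.$$

By (13),

$$\Big|\Big\langle G(x)-N^{-1/2}\sum_a\zeta_a\big(F(v^a)-F(v'^a)\big),y\Big\rangle\Big|\le\delta|x||y|+2\delta N^{-1/2}\sum_a|\zeta_a||y|.$$

The conditional mean of $\zeta_ay$ is $N^{-1/2}d^a$. Taking expectations and using (14), we get $|\mathsf EH(\Sigma)-\kappa|\le C\delta m\ell$.

Now apply Carathéodory's theorem to the random vector $(\Sigma,H(\Sigma),\sigma(\Sigma))$, and absorb the weights by homogeneity. We obtain covariances $\Sigma_1,\dots,\Sigma_M$, $M\le(2nm)^2+3$, with

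$$\sum_b\Sigma_b=\mathsf E\Sigma,\qquad \sum_bH(\Sigma_b)=\mathsf EH(\Sigma),\qquad \sum_b\sigma(\Sigma_b)\le40m.$$

Add them along a binary tree of depth $\lceil\log_2M\rceil$. By (15) each level contributes an error of at most $480\delta\ell m$. Hence $|H(\mathsf E\Sigma)-\mathsf EH(\Sigma)|\le C\delta m\ell^2$.

By (11), the components $x$ and $y$ of a Gaussian vector with covariance $\mathsf E\Sigma$ are independent, so $H(\mathsf E\Sigma)=0$. Thus $\kappa\le C\delta m\ell^2$, and (10) completes the proof. ∎

## 4 Two-team games and lower estimates

Consider two teams of $r\le n/2$ players each, with pure profiles $x$ and $y$. Any remaining players have one strategy. Call a function *bi-additive* if it has the form $\sum_{i,j}b_{ij}(x_i,y_j)$.

Suppose that $B_1(x,y)$ is additive in $x_1,\dots,x_r$ for each $y$, that $B_2(x,y)$ is additive in $y_1,\dots,y_r$ for each $x$, and that $|B_1-B_2|\le\beta$. Give every member of the first team the cost $B_1$, and every member of the second the cost $-B_2$. Then

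$$\Psi((x,y),(x',y'))=B_1(x',y)-B_1(x,y)-B_2(x,y')+B_2(x,y),$$

and so $\delta\le4\beta$.

Fix $y^0$. We have $\Psi((x,y^0),(x,y))=B_2(x,y^0)-B_2(x,y)$, while the same expression for a game (3) is bi-additive. Also $B_2(x,y^0)$ is within $\beta$ of the additive function $B_1(x,y^0)$. Hence $B_2$ is within $\rho+\beta$ of a bi-additive function. If a signed measure $\lambda$ of total variation at most one annihilates all bi-additive functions, it follows that

$$A(n,m)\ge\frac1{4\beta}\Big|\int B_2\,d\lambda\Big|-\frac14.\tag{16}$$

We use two such pairs $B_1,B_2$. The first is the map of Kalton and Peck 1979 written in Fourier coordinates. The second is built on a random code with short decoding lists, compare Elias 1991.

**Theorem 2** *Let $n,m\ge2$ and $k=\min\{m,n\}$. Then $A(n,m)\ge C^{-1}\max\{\ln n,\ k/\ln^2k\}$. If $m\ge n^2$, then $A(n,m)\ge n/C$.*

Proof. We have $A(n,m)\ge1/2$, so the term $-1/4$ in (16) affects only the constants. Also $A(n,m)$ is nondecreasing in $m$.

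Let $r=4^h$ be the largest power of four not exceeding $n/2$. Index each team by $\mathbb F_2^{2h}$ and let the strategies be $\pm1$. The Fourier coefficients $\hat x_z=r^{-1}\sum_i(-1)^{z\cdot i}x_i$ satisfy $\sum_z\hat x_z^2=1$. With $0\ln0=0$, put

$$B_1=\sum_z\hat x_z\hat y_z\ln|\hat y_z|,\qquad B_2=\sum_z\hat x_z\hat y_z\ln|\hat x_z|.$$

Since $|st\ln|s/t||\le(s^2+t^2)/2$, we may take $\beta=1$.

Let $\chi$ be a uniformly random character multiplied by a random sign. Let $b_i=(-1)^{i'\cdot i''}$ for $i=(i',i'')\in\mathbb F_2^h\times\mathbb F_2^h$. All Fourier coefficients of $b\chi$ equal $\pm r^{-1/2}$. Therefore

$$B_2(\chi,\chi)=0,\qquad B_2(b\chi,b\chi)=-\tfrac12\ln r.$$

For both random pairs $\mathsf Ex_i=\mathsf Ey_j=0$, and $\mathsf Ex_iy_j$ is $1$ for $i=j$ and $0$ otherwise. So half the difference of their laws annihilates the bi-additive functions. By (16), $A(n,2)\ge(\ln r)/16-1/4$.

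For the second example, let $m$ be finite, $r\le\min\{m,n/2\}$, and let $t$ be a positive integer with

$$\big(3r/(tm)\big)^t\le m^{-12}.\tag{17}$$

We claim that $A(n,m)\ge r/(8t^2)-1/4$. We may assume $t\le r$.

Choose $M=r^2m^2+1\le m^5$ independent uniform words $x^1,\dots,x^M\in\{1,\dots,m\}^r$. Let $s_z(x)$ be the number of positions in which $x$ agrees with $x^z$. Put $\tilde s_z=s_z$ if $s_z\ge t$, and $\tilde s_z=0$ otherwise. We check that with positive probability

$$\tilde s_z(x^{z'})=0\quad\forall z\ne z',\qquad\qquad \sum_z\tilde s_z(x)\le tr\quad\forall x.\tag{18}$$

By (17), the first property fails with probability at most $\frac12M^2\binom rtm^{-t}\le1/8$. If the second fails at $x$, put $j=\lfloor\sum_z\tilde s_z(x)/t\rfloor\ge r$. Then some set of at most $j$ words has at least $jt$ agreements with $x$ in total. The probability of this is at most

$$\sum_{j\ge r}m^rM^j\binom{jr}{jt}m^{-jt}\le\sum_{j\ge r}m^{-6j}<1/2.$$

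Fix words satisfying (18). The bi-additive functions form a space of dimension less than $M$. So they are annihilated by some weights $\lambda_z$ placed at the points $(x^z,x^z)$, with $\sum_z|\lambda_z|=1$. Put

$$B_1=\sum_z(\operatorname{sign}\lambda_z)\,s_z(x)\tilde s_z(y),\qquad B_2=\sum_z(\operatorname{sign}\lambda_z)\,\tilde s_z(x)s_z(y).$$

By (18), each of these differs from $\sum_z(\operatorname{sign}\lambda_z)\tilde s_z(x)\tilde s_z(y)$ by at most $t^2r$, so we may take $\beta=2t^2r$. Also $B_2(x^z,x^z)=r^2\operatorname{sign}\lambda_z$, whence $\int B_2\,d\lambda=r^2$. The claim follows from (16).

Condition (17) holds for $k$ strategies, $r=\lfloor k/2\rfloor$ and $t=\lceil12\ln k\rceil$. It also holds for $n^2$ strategies, $r=\lfloor n/2\rfloor$ and $t=24$. These choices give the two remaining estimates. ∎

## 5 Almost positive semi-definite games

We now extend to $n$ players the change of sign noted in the introduction. Put

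$$r_k=\min\{k,n-k\},\qquad \theta_n=\frac n2\sum_{k=1}^{n-1}\frac1{r_k}=n\ln n+O(n).$$

Fix $v,w\in\Omega$, and for a set $S$ of players let $u^S=(w_S,v_{-S})$. Let $\phi_k$ be the average of $f_i(u^{S\cup\{i\}})-f_i(u^S)$ over all $S$ and $i$ with $|S|=k$, $i\notin S$. Then $D(v,w)=n(\phi_{n-1}-\phi_0)$.

Let $(S,S')$ be uniform among the pairs with $|S|=|S'|=k$ and $|S\setminus S'|=r_k$. In passing from $S$ to $S'$, exactly $r_k$ players enter and $r_k$ leave. So

$$\mathsf E\Psi(u^S,u^{S'})=\mathsf E\Psi(u^{S'},u^S)=r_k(\phi_k-\phi_{k-1}).$$

Choose the level $k$ with probability $n/(2\theta_nr_k)$, and put $u=u^S$, $u'=u^{S'}$. The differences telescope, and the law of $k$ is invariant under $k\mapsto n-k$. Hence

$$D(v,w)=-\theta_n\,\mathsf ED(u,u'),\qquad \mathsf E(u+u')=v+w.\tag{19}$$

**Theorem 3** *Every $n$-person game satisfies $\delta\le\theta_n\varepsilon$. There is a game with two strategies per player for which $\varepsilon=1$ and $\delta=\theta_n$. Consequently $A^+(n,m)\ge\theta_n/2$ for all $m\ge2$.*

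Proof. The inequality follows from (19) and $\theta_n\ge1$. For the example take the congestion game

$$X_i=\{0,1\},\qquad f_i(x)=x_i\,\phi_{\sum_{j\ne i}x_j},\qquad \phi_k=\sum_{j=1}^k\frac1{2r_j}.$$

Identify profiles with sets, and let $|S|=k\le l=|S'|$ and $q=|S\setminus S'|$. Omitting terms with a zero coefficient, we have

$$D(S,S')=(l-k)(\phi_{l-1}-\phi_k)-\frac q{2r_k}-\frac q{2r_l}.$$

The first term is nonnegative, and $q\le\min\{k,n-l\}\le\min\{r_k,r_l\}$. So $\varepsilon\le1$. For the empty and the full set $D=\theta_n$, which forces $\varepsilon=1$ and $\delta=\theta_n$. Finally, $\rho\ge\delta/2$. ∎

## 6 Splitting the players into groups

For unrestricted strategy sets, Theorems 1 and 3 give only $\rho\le C\varepsilon n^2\ln n$. To remove a factor $n$ we split the players into ever smaller groups. The point is that all groups share one error $\varepsilon$.

For $\pi\in P$, let $\varepsilon_\pi$ be the largest value of $-\mathsf ED(u,u')$ over random pairs in $P$ with $\mathsf E(u+u')=2\pi$. By (7) it is attained at a symmetric law on pairs of pure profiles, and $0\le\varepsilon_\pi\le\varepsilon$. By (19) and $\theta_n\le n^2/2$, every such pair satisfies

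$$|\mathsf ED(u,u')|\le n^2\varepsilon_\pi/2.\tag{20}$$

This also holds for one player, where $D=0$.

*Two identities.* Let the players be divided into groups of at most $k$ members, and let $p\in P$. For each group $a$ let $V^a$ be a random mixed profile of that group, with mean equal to the restriction $p^a$ of $p$. Extend $V^a-p^a$ by zero. We claim that there are random $u,u'\in P$, both with mean $p$, such that

$$\sum_a\mathsf E\langle F'(p)(V^a-p^a),V^a-p^a\rangle=-\frac k2\,\mathsf ED(u,u').\tag{21}$$

Give each player $j$ of group $a$ an independent copy $V^{(j)}$ of $V^a$. Choose independently a permutation $\tau$ of each group: in a group of size $b$ it is uniform with probability $b/k$ and the identity otherwise. Then $\tau(i)=j$ with probability $1/k$ for distinct $i,j$ in one group. Put $u_i=V_i^{(i)}$ and $u_i'=V_i^{(\tau(i))}$.

Since $\tau$ and $\tau^{-1}$ have the same law, so do $(u,u')$ and $(u',u)$. Thus $\mathsf E\Psi(u,u')=-\frac12\mathsf ED(u,u')$. Given $\tau(i)=j\ne i$, the $i$-th term of $\Psi(u,u')$ has mean $\mathsf Ef_i(V^a_i-p_i,V^a_j-p_j,p_{-ij})$. Summation over $i$ and $j$ gives (21).

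Next, let $\gamma$ have the Dirichlet law with parameters $\alpha_\xi$ of sum $|\alpha|$, and let $Q=\sum_\xi\gamma_\xi q_\xi$ with fixed vectors $q_\xi$. We call $Q$ a *Dirichlet mean*. For any polynomial map $Z$,

$$|\alpha|\,\mathsf E\langle Z(Q),Q-\mathsf EQ\rangle=\mathsf E\sum_\xi\gamma_\xi\langle Z'(Q)(q_\xi-Q),q_\xi-Q\rangle.\tag{22}$$

This is the Stein identity for the Dirichlet law, see Gan, Röllin and Ross 2017. It follows by linearity from the relation $(|\alpha|+|\nu|)\mathsf E\gamma_\xi\gamma^\nu=(\alpha_\xi+\nu_\xi)\mathsf E\gamma^\nu$ for monomials $\gamma^\nu$.

*The test variables.* Take any quadruple satisfying (11), defined on finitely many outcomes $\xi$ with probabilities $\mu_\xi>0$. Let $\gamma$ be Dirichlet with parameters $\mu_\xi$, and let $s$ be independent and uniform on $[-1,1]$. Put

$$(c,x,y)=\frac14\sum_\xi\gamma_\xi\big(v_\xi+v'_\xi+w_\xi+w'_\xi,\ se_\xi,\ sd_\xi\big),\qquad \pi=\mathsf Ec.\tag{23}$$

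The points $p=c+x$ and $q^\pm=c\pm y$ lie in $P$ and have mean $\pi$. The law of the triple is invariant under $(x,y)\mapsto(-x,-y)$. We have

$$\mathsf E\gamma_\xi\gamma_\eta=\tfrac12(\mu_\xi\mu_\eta+\mu_\xi1_{\xi=\eta}),$$

so (11) gives $\mathsf Eyp^\top=0$.

For a partition $\mathcal G$ with largest group of size $k$, take an independent copy of (23) for each group and keep only that group's components. Denote the assembled vectors again by $c,x,y,p,q^\pm$, and put

$$t(\mathcal G)=\mathsf E\langle F(p),y\rangle.$$

Given the variables $\gamma$, the restrictions of $p$ to the groups are independent Dirichlet means with parameters $(1,1)$, and $p$ has mean $c$. Given the variables $s$, they are independent Dirichlet means with parameters $\mu$, and $p$ has mean $\pi$. The same holds for $q^+$. Apply (22) to each group and then (21), with $V^a=q_\xi$ taken with probability $\gamma_\xi$. After averaging, the pair in (21) has mean $\pi$. Hence for $U=p$ and for $U=q^+$,

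$$\mathsf E\langle F(U),U-c\rangle\le k\varepsilon_\pi/2,\qquad \mathsf E\langle F(U),U-\pi\rangle\le k\varepsilon_\pi/2.\tag{24}$$

Write $t_0$ for the value of $t$ on the partition with one group. Let $\Lambda_n$ be the least nonnegative constant such that $t_0\le\Lambda_n\varepsilon_\pi$ for all finite games with at most $n$ players and all quadruples satisfying (11). For random $u\in P$ put

$$R(u)=\mathsf E[D(u,q^-)-D(u,q^+)].$$

*A rough estimate.* Take one group and put $p^{[i]}=(p_i,\pi_{-i})$. Then $\sum_ip^{[i]}=p+(n-1)\pi$. Since $F(p^{[i]})$ is affine in $p$, we have $\mathsf E\langle F(p^{[i]}),y\rangle=\mathsf E\langle F(\pi),y\rangle=0$. Apply (8) with $w=q^+$, $w'=q^-$. The affine terms cancel, and

$$2t_0=R(p)+(n-1)R(\pi)-\sum_iR(p^{[i]}).$$

By (20) each value of $R$ here is at most $n^2\varepsilon_\pi$ in modulus. So

$$\Lambda_n\le n^3.\tag{25}$$

*One splitting.* Let $\mathcal G'$ be obtained by dividing every group of $\mathcal G$ in two, each player tossing an independent fair coin. We prove that

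$$t(\mathcal G)\le2\,\mathsf Et(\mathcal G')+6k\varepsilon_\pi.\tag{26}$$

Let primes denote an independent copy of $(c,x,y,p)$, and let bars denote averages of the two copies. By (7), applied to the coins, and by (24) for $\mathcal G'$,

$$\mathsf E\langle F(\bar p),y\rangle=\mathsf E\langle F(\bar p),\bar y\rangle=\mathsf Et(\mathcal G'),\qquad \mathsf E\langle F(\bar p),\bar x\rangle\le k\varepsilon_\pi/2.$$

By independence and sign symmetry, $\mathsf E\langle F(p'),y\rangle=R(p')=0$. Since $p+p'=2\bar p$, identity (8) gives

$$2t(\mathcal G)-4\,\mathsf Et(\mathcal G')=R(p)-2R(\bar p).$$

For $u=p$ and $u=\bar p$ we have $\mathsf ED(u,q^\pm)\ge-\varepsilon_\pi$. So $|R(u)|\le W(u)+2\varepsilon_\pi$, where

$$\begin{aligned}W(u)&=\mathsf E[D(u,q^+)+D(u,q^-)]\\&=2\mathsf E\langle F(u),u-c\rangle+2\mathsf E\langle F(q^+),y\rangle+\mathsf E\langle F(q^+)+F(q^-),c-u\rangle.\end{aligned}$$

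For $u=p$ the last term vanishes by sign symmetry, and (24) gives $W(p)\le2k\varepsilon_\pi$.

For $u=\bar p$ we have $u-c=\frac12(c'-c)+\bar x$. Exchanging the copies shows that $\mathsf E\langle F(\bar p),c'-c\rangle=0$. The last term of $W$ equals $\mathsf E\langle F(q^+),c-\pi\rangle$. Thus

$$W(\bar p)=2\mathsf E\langle F(\bar p),\bar x\rangle+\mathsf E\langle F(q^+),y\rangle+\mathsf E\langle F(q^+),q^+-\pi\rangle\le2k\varepsilon_\pi.$$

In both cases $|R(u)|\le4k\varepsilon_\pi$, and (26) follows.

*Reduction to games inside the groups.* We prove that

$$t(\mathcal G)\le(2\Lambda_k+5k^2)\varepsilon_\pi.\tag{27}$$

For each group $a$, let $\omega_a$ be a symmetric law of a pair $(z,z')$ of its pure profiles with $\mathsf Ez=\pi^a$. Define $(u,u')$ independently on each group. With probability $1/2$ both equal $q^+$, and otherwise they are a fresh pair drawn from $\omega_a$. Let $f^a$ be the game of group $a$ obtained by averaging over the components of $u$ outside it. Denote its data by $F^a$, $D^a$, $\varepsilon^a_\pi$.

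The game $f^a$ depends continuously on the other laws $\omega_b$ and does not depend on $\omega_a$. Each $\omega_a$ ranges over a polytope. By Kakutani's theorem we can choose the laws so that every $\omega_a$ maximizes the linear function $-\mathsf ED^a(z,z')$. For this choice

$$\frac12\sum_a\varepsilon^a_\pi=-\mathsf ED(u,u')\le\varepsilon_\pi.$$

Now use the inequality $\mathsf E\Psi(p,u)+\mathsf E\Psi(u,p)\le\varepsilon_\pi$. By (24),

$$2\mathsf E\Psi(p,u)=t(\mathcal G)-\mathsf E\langle F(p),p-c\rangle-\mathsf E\langle F(p),p-\pi\rangle\ge t(\mathcal G)-k\varepsilon_\pi.$$

By independence of the groups, with all vectors in the $a$-th term restricted to group $a$,

$$2\mathsf E\Psi(u,p)=\sum_a\big[\mathsf E\langle F^a(q^+),x\rangle-\mathsf ED^a(q^+,c)-\mathsf ED^a(z,\pi)\big].$$

The quadruple $(w,w',v',v)$ also satisfies (11) and produces the triple $(c,y,-x)$. So the first term in the bracket is at least $-\Lambda_k\varepsilon^a_\pi$. By (20) the other two together are at least $-k^2\varepsilon^a_\pi$. Therefore $t(\mathcal G)\le(2\Lambda_k+2k^2+k+2)\varepsilon_\pi$, which implies (27).

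**Theorem 4** *Every $n$-person game, with arbitrary strategy sets, satisfies $\rho\le C\varepsilon\,n\ln n$. Thus $A^+(n,m)$ has order $n\ln n$, uniformly in $2\le m\le\infty$.*

Proof. Start from one group and split it $j$ times, obtaining a partition $\mathcal G_j$ with largest group of size $k_j$. The players fall independently and uniformly into $2^j$ cells. By (12),

$$\mathsf E\exp k_j\le2^j\exp(2n/2^j),\qquad \mathsf Ek_j\le j+2n/2^j.$$

Choose $J$ with $n/\ln n\le2^J<2n/\ln n$. Then $\mathsf E\exp k_J\le Cn^3$, so $\mathsf Ek_J^2\le C\ln^2n$ and $\mathsf Ek_J^3\le C\ln^3n$. Applying (26) $J$ times and then (27), we obtain

$$\Lambda_n\le6\sum_{j<J}2^j\mathsf Ek_j+2^J\mathsf E(2\Lambda_{k_J}+5k_J^2)\le Cn\ln n+\frac{Cn}{\ln n}\,\mathsf E\Lambda_{k_J}.$$

Substituting (25) on the right gives $\Lambda_n\le Cn\ln^2n\le Cn^2$. Substituting this improved bound gives $\Lambda_n\le Cn\ln n$.

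Finally, take an extremal quadruple. For one group, $p$ is the convex combination

$$p=\sum_\xi\frac{\gamma_\xi}4\big((1+s)v_\xi+(1-s)v'_\xi+w_\xi+w'_\xi\big).$$

By (8) the function $\langle F(\cdot),y\rangle$ is within $\delta$ of an affine one. So replacing $F(p)$ by the same combination of the values of $F$ changes $t_0$ by at most $2\delta$. Since $\mathsf Es=0$, $\mathsf Es^2=1/3$ and $\mathsf Ed=0$, the resulting expectation is

$$\frac1{48}\sum_{\xi,\eta}\mathsf E(\gamma_\xi\gamma_\eta)\,\langle F(v_\xi)-F(v'_\xi),d_\eta\rangle=\frac\kappa{96}.$$

Hence $\kappa\le96(\Lambda_n\varepsilon+2\delta)$. Together with (10) and Theorem 3 this gives the upper estimate. The lower estimate is contained in Theorem 3. ∎
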